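\documentclass[onecolumn,amsmath,amssymb,prb]{revtex4}
\begin{document}
\title{A short derivation of bulk resonance and eigenvector statistics
in the single-channel GUE scattering model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the Fyodorov--Mehlig formulas for the
diagonal and off-diagonal eigenvector correlators of a GUE matrix with a
rank-one anti-Hermitian perturbation. The formulas hold for large matrix size
and fixed coupling, on the scale of the level spacing in the bulk. The
definition of the energy separation in the off-diagonal formula is corrected.
The proof rests on one observation: after a Laplace transform in the coupling,
the Gram matrix of the problem has an explicit tridiagonal inverse. The same
calculation gives the exponential law for the narrowest resonance in a
shrinking bulk window containing many levels.
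\end{abstract}
\maketitle

Overlaps between the eigenvectors of non-Hermitian random matrices have been
studied intensively since the work of Chalker and Mehlig~\cite{CM}. In open
wave systems they govern the excess noise of lasers~\cite{Schom}, the decay of
the norm~\cite{SS} and the shape of reflection dips~\cite{FO}.
Ref.~\onlinecite{FSav} is a recent review.

A chaotic system without time-reversal symmetry and with one open channel is
modelled by the $N\times N$ matrix
\[
{\cal H}=H-i\gamma\,|1\rangle\langle1| ,\qquad \gamma>0 .
\]
Here $|1\rangle$ is a fixed unit vector, and $H$ belongs to the Gaussian
Unitary Ensemble (GUE), with density proportional to
$\exp[-(N/2)\,{\rm Tr}\,H^2]$. At an energy $|E|<2$ the level density, the mean
spacing and the renormalised coupling are
\[
\nu=\frac{\sqrt{4-E^2}}{2\pi},\qquad \Delta=\frac1{N\nu},\qquad
g=\frac{\gamma+\gamma^{-1}}{2\pi\nu}.
\]
The eigenvalues ${\cal E}_m$ of ${\cal H}$ are the resonances, and
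$-2\,{\rm Im}\,{\cal E}_m$ are their widths. Normalise the left and right
eigenvectors by $\langle L_m|R_n\rangle=\delta_{mn}$ and put
${\cal O}_{mn}=\langle L_m|L_n\rangle\langle R_n|R_m\rangle$. The diagonal and
off-diagonal correlators are the ensemble averages
\begin{equation}\label{def}
O(z)=\Big\langle\frac1N\sum_n{\cal O}_{nn}\,\delta(z-{\cal E}_n)\Big\rangle,
\qquad
O(z_1,z_2)=\Big\langle\frac1N\sum_{m\ne n}{\cal O}_{mn}\,
\delta(z_1-{\cal E}_m)\,\delta(z_2-{\cal E}_n)\Big\rangle ,
\end{equation}
with two-dimensional $\delta$-functions. We write $\rho_k(z_1,\dots,z_k)$ for
the mean density of ordered $k$-tuples of distinct resonances.

The large-$N$ form of $\rho_1$ is due to Fyodorov and Sommers~\cite{FS}, and
that of all $\rho_k$ to Fyodorov and Khoruzhenko~\cite{FK}. Schomerus
{\em et al.}~\cite{Schom} found $O(z)$ by a heuristic continuation. Fyodorov and
Mehlig~\cite{FM} obtained both correlators by reducing them to averages of two
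and four characteristic polynomials of a smaller non-Hermitian matrix. For these
averages they refer to the method of Ref.~\onlinecite{FK}, which uses
anticommuting variables, integration over the unitary group and a saddle-point
analysis; see also Ref.~\onlinecite{FSrev}. They treated the narrowest resonance
separately, by passing to an ensemble of subunitary matrices. Later, Fyodorov
and Osman~\cite{FO} obtained the whole distribution of ${\cal O}_{nn}$ from
averaged ratios of characteristic polynomials. Finite-$N$ formulas are known for
$\rho_1$~\cite{FKP} and for diagonal overlaps in a subunitary model~\cite{Dub}.
We know of no other derivation of the off-diagonal formula.

In this paper the three results of Ref.~\onlinecite{FM} are proved together.
The evaluation of averaged characteristic polynomials is replaced by a few
lines of linear algebra, leading to Eq.~(\ref{inverse}), and the subunitary
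ensemble is not needed. The only asymptotic input is the classical bulk
behaviour of Hermite functions.

To state the results, fix $\gamma>0$ and $|E|<2$, and write
\begin{equation}\label{scale}
z_j=E_j-iY_j=E+\frac{\Delta}{\pi}\,(x_j-iy_j),\qquad y_j>0 ,
\end{equation}
dropping the index when there is only one point. The next three limits hold as
$N\to\infty$, uniformly for bounded $x_j,y_j$. The diagonal correlator satisfies
\begin{equation}\label{res1}
\frac{N\Delta^2}{\pi}\,O(z)\to
e^{-2gy}\int_{-1}^1(g+\lambda)\,e^{2\lambda y}\,d\lambda
=e^{-4gy}\,\frac{d}{dy}\Big\{e^{2gy}\,\frac{\sinh 2y}{2y}\Big\}.
\end{equation}
The resonance density differs from it by one sign:
\begin{equation}\label{resden}
\frac{\Delta^2}{\pi}\,\rho_1(z)\to
e^{-2gy}\int_{-1}^1(g+\lambda)\,e^{-2\lambda y}\,d\lambda .
\end{equation}
The off-diagonal correlator satisfies
\begin{align}\label{res2}
\frac{N\Delta^4}{\pi^2}\,O(z_1,z_2)\to{}&
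2e^{-2g(y_1+y_2)}\int_{-1}^1d\lambda_1\int_{-1}^1d\lambda_2\,
(g+\lambda_1)(g+\lambda_2)\\ \nonumber
&\times e^{i(x_1-x_2)(\lambda_1+\lambda_2)}\,
e^{-y_2(\lambda_1-\lambda_2)}\sinh[y_1(\lambda_1-\lambda_2)] .
\end{align}

Eqs.~(\ref{res1}) and (\ref{res2}) are Eqs.~(4) and (7) of
Ref.~\onlinecite{FM}, with one correction. The variable $\Omega$ in the latter
must be $E_1-E_2$, whereas the text there defines it as half the separation.
The sum rule $\sum_n{\cal O}_{mn}=1$ offers an independent check. Integrating
the right-hand side of (\ref{res2}) over $x_2$ sets $\lambda_2=-\lambda_1$.
Integrating then over $y_2$ and dividing by $\pi$ gives the right-hand side of
(\ref{resden}) minus that of (\ref{res1}), in agreement with the sum rule. Half
the separation would give twice this value.

For the third result let $W\to0$ and $n_W=W/\Delta\to\infty$ as $N\to\infty$.
Let $\Gamma$ be the smallest width of a resonance with real part in
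${\cal W}=[E-W/2,E+W/2]$, with $\Gamma=\infty$ if there is none. Its probability
density is
\begin{equation}\label{res3}
f(\Gamma)=\frac{\pi g\,n_W}{\Delta}\,\big[e^{-\tau}+o(1)\big],\qquad
\tau=\frac{\pi g\,n_W\Gamma}{\Delta},
\end{equation}
uniformly for bounded $\tau>0$.

\medskip
We turn to the proofs. There are four steps. The first two are known in
substance, and we prove them in the form we need. The simplification lies in the
third, which reduces the fourth to counting powers of $N$.

Let $\psi_0,\psi_1,\dots$ be the Hermite functions orthonormal on the real line,
$\psi_j(z)$ being $e^{-Nz^2/4}$ times a real polynomial of degree $j$ with
positive leading coefficient. They obey
\begin{equation}\label{ladder}
Nz\,\psi_j=\sqrt{Nj}\,\psi_{j-1}+\sqrt{N(j+1)}\,\psi_{j+1},\qquad
2\psi_j'=\sqrt{Nj}\,\psi_{j-1}-\sqrt{N(j+1)}\,\psi_{j+1}.
\end{equation}
The determinant $\Psi_r(z)=\det[\psi_{j-1}(z_l)]_{j,l=1}^r$ is a constant
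multiple of $V(z)\exp(-N\sum_l z_l^2/4)$, where $V$ is the Vandermonde
determinant. A bar denotes complex conjugation. Integrals with respect to $d^2z$
run over the lower half-plane unless a domain is shown.

\medskip
The first step is the joint density of the resonances~\cite{StS,FK}. We derive
it through the coefficients of the characteristic polynomial; compare
Ref.~\onlinecite{Koz}. For the moment let $H$ have an arbitrary size $r$, keeping
the weight $\exp[-(N/2)\,{\rm Tr}\,H^2]$. We claim that the resonances
$z_l=E_l-iY_l$, labelled at random, have the density
\begin{equation}\label{jpd}
\frac{|\Psi_r(z)|^2}{r!\,Z_r(\gamma)}\;\delta\Big(\gamma-\sum_lY_l\Big),
\qquad Z_r(t)=\frac{t^{r-1}}{(r-1)!}\,e^{Nt^2/2}.
\end{equation}

Let $\mu_1<\dots<\mu_r$ be the eigenvalues of $H$, let $|v_j\rangle$ be unit
eigenvectors, and put $w_j=\gamma|\langle1|v_j\rangle|^2$. By unitary invariance,
$w$ is independent of $\mu$ and uniform on a simplex. With the GUE eigenvalue
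density~\cite{Mehta}, the law of $(\mu,w)$ is therefore
\begin{equation}\label{muw}
C\,\gamma^{1-r}\,e^{-N\sum_j\mu_j^2/2}\,
\delta\Big(\gamma-\sum_jw_j\Big)\,V(\mu)^2\,d\mu\,dw ,
\end{equation}
where $C$ does not depend on $\gamma$. The characteristic polynomial of
${\cal H}$ is
\[
P=p+iq,\qquad p(z)=\prod_j(z-\mu_j),\qquad
\frac{q(z)}{p(z)}=\sum_j\frac{w_j}{z-\mu_j}.
\]
If all $w_j>0$, then $P$ has no zero with ${\rm Im}\,z\ge0$. Indeed
$P(\mu_j)=iw_jp'(\mu_j)\ne0$, and ${\rm Re}\,(P/p)\ge1$ at all other such points.
Conversely, take any monic $P$ of degree $r$ with all zeros below the real axis,
and write $P=p+iq$ with real polynomials $p,q$. Along the real axis the argument
$\theta$ of $P$ falls from $r\pi$ to $0$, with $\theta'<0$. Hence $p$ has $r$
real zeros, and $q/p'=-1/\theta'>0$ at each of them. So the pairs $(\mu,w)$ with
all $w_j>0$ correspond bijectively to the unordered $r$-tuples $z$ in the lower
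half-plane.

Let $dp$ and $dq$ be the Lebesgue measures on the coefficients. Then
$dp=|V(\mu)|\,d\mu$. At fixed $\mu$, the relations $q(\mu_j)=w_jp'(\mu_j)$ give
$|V(\mu)|\,dq=V(\mu)^2dw$. Passing instead to the complex zeros gives
$dp\,dq=|V(z)|^2\prod_ld^2z_l$. Thus
\[
V(\mu)^2\,d\mu\,dw=|V(z)|^2\prod_ld^2z_l .
\]
Both $\sum w_j$ and $\sum Y_l$ equal the leading coefficient of $q$, and
computing ${\rm Re\,Tr}\,{\cal H}^2$ shows that
$\sum\mu_j^2=\gamma^2+{\rm Re}\sum z_l^2$. Substitution into (\ref{muw}) gives
(\ref{jpd}) up to a factor independent of $\gamma$. To see that this factor is
one, let $\gamma\to0$. The integral of $|\Psi_r|^2$ over the real parts tends to
$r!$, while the integral of the $\delta$-function over the $Y_l>0$ is
$\gamma^{r-1}/(r-1)!$. This proves (\ref{jpd}). In particular the resonances are
almost surely distinct.

\medskip
The second step absorbs the overlaps into this density. We return to size $N$
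and write $\Psi=\Psi_N$. Matrix elements of
${\cal H}-{\cal H}^\dagger=-2i\gamma|1\rangle\langle1|$ give
\[
(z_m-\bar z_n)\langle L_m|L_n\rangle
=-2i\gamma\langle L_m|1\rangle\langle1|L_n\rangle,\qquad
(z_m-\bar z_n)\langle R_n|R_m\rangle
=-2i\gamma\langle R_n|1\rangle\langle1|R_m\rangle .
\]
Hence $(z_m-\bar z_n)^2{\cal O}_{mn}=-\sigma_m\bar\sigma_n$, where
$\sigma_m=-2i\gamma\langle1|R_m\rangle\langle L_m|1\rangle$ is the residue at
$z_m$ of
\[
1-2i\gamma\langle1|(z-{\cal H})^{-1}|1\rangle
=\frac{\det(z-{\cal H}^\dagger)}{\det(z-{\cal H})}
=\prod_l\frac{z-\bar z_l}{z-z_l}.
\]
Reading off the residues, as in Ref.~\onlinecite{FM}, we find
\begin{equation}\label{overlap}
{\cal O}_{mn}=\prod_{l\ne m}\frac{\bar z_n-z_l}{z_m-z_l}\;
\prod_{l\ne n}\frac{z_m-\bar z_l}{\bar z_n-\bar z_l}.
\end{equation}
The first product is the factor by which $V(z)$ changes when $z_m$ is replaced
by $\bar z_n$. The second is the factor by which $V(\bar z)$ changes when
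$\bar z_n$ is replaced by $z_m$. The Gaussian factor in
$|\Psi(z)|^2=\Psi(z)\Psi(\bar z)$ is symmetric in all $2N$ arguments. Therefore
{\em multiplying $\Psi(z)\Psi(\bar z)$ by ${\cal O}_{mn}$ exchanges the
arguments $z_m$ and $\bar z_n$}. This holds for $m=n$ as well as for $m\ne n$.
A related exchange connects the two correlators of the Ginibre
ensemble~\cite{ATTZ}.

All our quantities are now values of one function. For $1\le k<N$,
$a,b\in{\mathbb C}^k$ and $t>0$ define
\begin{equation}\label{F}
F(a;b;t)=\frac1{(N-k)!}\int\Psi(a,\zeta)\,\Psi(b,\bar\zeta)\;
\delta\Big(t+\sum_{l=1}^{N-k}{\rm Im}\,\zeta_l\Big)\prod_{l=1}^{N-k}d^2\zeta_l .
\end{equation}
Let $Y$ denote the sum of the $Y_j$ over the prescribed points, and assume
$Y<\gamma$. Then (\ref{jpd}) and the exchange rule give
\begin{align}
Z_N(\gamma)\,\rho_k(z_1,\dots,z_k)
&=F(z_1,\dots,z_k;\,\bar z_1,\dots,\bar z_k;\,\gamma-Y),\nonumber\\
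Z_N(\gamma)\,N\,O(z)&=F(\bar z;\,z;\,\gamma-Y),\label{three}\\
Z_N(\gamma)\,N\,O(z_1,z_2)&=F(\bar z_2,z_2;\,\bar z_1,z_1;\,\gamma-Y).\nonumber
\end{align}
The integrands are polynomials times Gaussians and the imaginary parts are
bounded, so all these averages converge absolutely.

\medskip
The third step computes $F$ exactly. We remove the constraint in (\ref{F}) by a
transform in the coupling, a device known from the subunitary
model~\cite{F,Forr}. Since $Z_N(t)$ grows like $e^{Nt^2/2}$, we take the Laplace
transform term by term. To an entire function $\varphi(t)$ we assign the formal
series
\[
\hat\varphi(s)=\sum_{l\ge0}\varphi^{(l)}(0)\,s^{-l-1}.
\]
This map is injective and sends $\varphi'$ to $s\hat\varphi-\varphi(0)$. It sends
the convolution $\int_0^t\varphi_1(t-t')\varphi_2(t')\,dt'$ to
$\hat\varphi_1\hat\varphi_2$, as the beta integral shows for monomials. We
calculate in the field of formal Laurent series in $1/s$, so the series need not
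converge.

Let $\psi=(\psi_0,\dots,\psi_{N-1})^T$ and introduce the Gram matrix
\[
M(t)=\int_{-\infty}^\infty\psi(x-it)\,\psi(x+it)^T\,dx .
\]
It is entire in $t$, it is Hermitian for real $t$, and $M(0)=1$. Thus $\hat M$ is
invertible, and both $\hat M$ and $\hat M^{-1}$ have Hermitian coefficients. The
usual determinantal algebra gives
\begin{equation}\label{gram}
\hat F=\det\hat M\;
\det\big[\psi(b_j)^T\hat M^{-1}\psi(a_i)\big]_{i,j=1}^k .
\end{equation}
To check this, expand both determinants in (\ref{F}) along their first $k$
columns, and expand the remaining minors over permutations. Each integral over
${\rm Re}\,\zeta_l$ produces an entry of $M$, and the $\delta$-function convolves
these entries. So $F$ is entire in $t$, and
\[
\hat F=\sum_{I,J}(-1)^{\sum I+\sum J}
\det\psi_I(a)\,\det\psi_J(b)\,\det\hat M_{I^c,J^c}.
\]
Here $I,J$ run over the $k$-element subsets of $\{0,\dots,N-1\}$, and
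$\psi_I(a)$ is the matrix $[\psi_l(a_i)]$ with $l\in I$. By Jacobi's identity the
signed minor of $\hat M$ equals $\det\hat M\,\det(\hat M^{-1})_{J,I}$, and the
Cauchy--Binet formula yields (\ref{gram}). The same expansion with $k=0$,
applied to the normalisation of (\ref{jpd}), shows that the leading $r\times r$
minor of $\hat M$ is $\hat Z_r$.

The point of the proof is that $\hat M^{-1}$ can be written down. Let ${\bf f}$
be the last coordinate vector, and let $A$ be the $N\times N$ Hermitian matrix
whose only non-zero entries are $A_{j-1,j}=-A_{j,j-1}=i\sqrt{Nj}$, $1\le j<N$.
The second relation in (\ref{ladder}) reads
\begin{equation}\label{A}
-2i\psi'=A\psi+iN\psi_N\,{\bf f}.
\end{equation}
Integration by parts gives $M'(t)=-2i\int\psi'(x-it)\,\psi(x+it)^Tdx$. So $M'-AM$
vanishes outside its last row. The same is true of its transform
$(s-A)\hat M-1$, and hence of $s-A-\hat M^{-1}$. The last matrix has Hermitian
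coefficients, so it vanishes outside its last column too. Therefore
\begin{equation}\label{inverse}
\hat M^{-1}=s-A+c\,{\bf f}{\bf f}^T
\end{equation}
for a scalar series $c$. Cramer's rule for the corner entry gives
$s+c=\hat Z_{N-1}/\hat Z_N$. Thus $c\hat Z_N$ is the transform of
$Z_{N-1}-Z_N'=-NtZ_N$.

Let $K(a,b)=\psi(b)^T\psi(a)$ be the ordinary GUE kernel. By (\ref{A}) and
(\ref{inverse}), the $k\times k$ matrix in (\ref{gram}) has the entries
$B_{ij}(s)+c\,\psi_{N-1}(a_i)\psi_{N-1}(b_j)$, where
\[
B_{ij}(s)=(s+2i\partial_a)K(a_i,b_j)+iN\psi_N(a_i)\psi_{N-1}(b_j)
\]
and $\partial_a$ acts on the first argument. As $c$ multiplies a matrix of rank
at most one, the determinant is $Q_0(s)+c\,Q_1(s)$ with
\[
Q_0=\det B,\qquad
Q_1=\sum_{i,j}\psi_{N-1}(a_i)\,\psi_{N-1}(b_j)\,{\rm cof}_{ij}B .
\]
These are polynomials in $s$ of degree at most $k$. The functions $Z_N$ and
$tZ_N$ vanish at $t=0$ to order at least $N-1\ge k$, so each factor $s$ acts on
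them as $\partial_t$, without boundary terms. Undoing the transform in
(\ref{gram}), we obtain the exact formula
\begin{equation}\label{exact}
F(a;b;t)=Q_0(\partial_t)\,Z_N(t)-Q_1(\partial_t)\big[Nt\,Z_N(t)\big].
\end{equation}

\medskip
The fourth step is the limit $N\to\infty$ at fixed $k$ and $\gamma$. We use two
classical consequences of the Plancherel--Rotach formula~\cite{Szego}. Uniformly
for $E$ in a compact subinterval of $(-2,2)$ and for bounded real $u,v$,
\begin{equation}\label{sine}
\psi_{N-1}(E),\ \psi_N(E)=O(1),\qquad
\Delta\,K\Big(E+\frac{\Delta u}{\pi},E+\frac{\Delta v}{\pi}\Big)\to
\frac{\sin(u-v)}{u-v}=\frac12\int_{-1}^1e^{-i\lambda(u-v)}\,d\lambda .
\end{equation}
From now on all arguments lie within $O(1/N)$ of such a subinterval, and the
estimates are uniform there. By (\ref{ladder}), the pair $(\psi_{N-1},\psi_N)$
solves a linear first-order system with coefficients $O(N)$. Gronwall's
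inequality therefore extends the bound $O(1)$ to these complex arguments. The
Christoffel--Darboux formula
\[
(a-b)\,K(a,b)=\psi_N(a)\psi_{N-1}(b)-\psi_{N-1}(a)\psi_N(b),
\]
together with the maximum principle and Cauchy's estimate on discs of radius
$1/N$, then gives
\begin{equation}\label{decay}
N\,|K(a,b)|+|\partial_aK(a,b)|=O\Big(\frac{N^2}{1+N|a-b|}\Big).
\end{equation}
By Vitali's theorem, the limit in (\ref{sine}) consequently holds for bounded
complex $u,v$ and may be differentiated.

Put $\kappa=N(\gamma+\gamma^{-1})=2\pi g/\Delta$. Since $Z_N(t)$ is proportional
to $t^{-1}\exp[N(\ln t+t^2/2)]$, at $t=\gamma-Y$ with $Y=O(1/N)$ we have, for each
fixed $l\ge0$,
\[
\frac{\partial_t^{\,l}Z_N(t)}{Z_N(\gamma)}
=\kappa^l\,e^{-\kappa Y}\big[1+O(1/N)\big],\qquad
\frac{\partial_t^{\,l}[Nt\,Z_N(t)]}{Z_N(\gamma)}=O(N^{l+1}).
\]
By (\ref{decay}), the coefficient of $s^l$ is $O(N^{2k-l})$ in $Q_0$ and
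$O(N^{2k-2-l})$ in $Q_1$. So (\ref{exact}) gives
$F/Z_N(\gamma)=e^{-\kappa Y}Q_0(\kappa)+O(N^{2k-1})$. The entries $B_{ij}(\kappa)$
are $O(N^2)$, and their last term is only $O(N)$. Dropping it, we arrive at
\begin{equation}\label{master}
\frac{F(a;b;\gamma-Y)}{Z_N(\gamma)}
=e^{-\kappa Y}\det\big[{\cal K}(a_i,b_j)\big]_{i,j=1}^k+O(N^{2k-1}),
\qquad {\cal K}=(\kappa+2i\partial_a)K .
\end{equation}
The limit of ${\cal K}$ follows from (\ref{sine}):
\begin{equation}\label{kernel}
\frac{\Delta^2}{\pi}\,
{\cal K}\Big(E+\frac{\Delta u}{\pi},E+\frac{\Delta v}{\pi}\Big)\to
\int_{-1}^1(g+\lambda)\,e^{-i\lambda(u-v)}\,d\lambda .
\end{equation}

It remains to insert the arguments listed in (\ref{three}), noting that
$\kappa Y=2g\sum_jy_j$. The first line gives the single-channel determinantal
correlations of Ref.~\onlinecite{FK}. For $k=1$ it has $u-v=-2iy$, which is
(\ref{resden}). The second line has $u-v=2iy$, which is (\ref{res1}). In the
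third line the determinant is
\[
{\cal K}(z_2,z_1)\,{\cal K}(\bar z_2,\bar z_1)
-{\cal K}(z_2,\bar z_1)\,{\cal K}(\bar z_2,z_1).
\]
Apply (\ref{kernel}) with the variable $\lambda_1$ in the first factor of each
product and $\lambda_2$ in the second. The exponentials combine to
\[
e^{i(x_1-x_2)(\lambda_1+\lambda_2)}
\Big[e^{-(y_2-y_1)(\lambda_1-\lambda_2)}-e^{-(y_2+y_1)(\lambda_1-\lambda_2)}\Big],
\]
and this proves (\ref{res2}).

\medskip
The law (\ref{res3}) also follows from (\ref{master}), because that estimate
does not require the points to be close to one another. Put
$h=\Delta^2/(2\pi gW)$, so that $h=o(1/N)$ and $\Gamma/2=\tau h$. Let $D$ be the
rectangle ${\rm Re}\,z\in{\cal W}$, $0<-{\rm Im}\,z<\tau h$. By (\ref{jpd}) the
widths are almost surely distinct. A resonance in the window is the narrowest
one when the number $X$ of narrower resonances in the window is zero. The
partial sums of $\sum_k(-1)^k\binom Xk$ bound the indicator of $X=0$ alternately
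from above and below. Summing over resonances and averaging, we see that the
density of the scaled width $\Gamma/2h$ at $\tau$ lies between consecutive
partial sums of
\[
\sum_{k\ge0}\frac{(-1)^k}{k!}\,T_k,\qquad
T_k=h\int_{\cal W}dE_0\int_{D^k}\rho_{k+1}(E_0-i\tau h,z_1,\dots,z_k)
\prod_{j=1}^kd^2z_j .
\]
Thus $T_k$ is $\tau^k(\Delta^2/2\pi g)^{k+1}$ times the mean of $\rho_{k+1}$ over
the domain of integration. Apply (\ref{master}) to $\rho_{k+1}$, with $k$ fixed.
The exponential factor tends to one. The diagonal entries of the determinant are
$(2\pi g/\Delta^2)[1+o(1)]$, since (\ref{kernel}) is uniform in $E$ and $W\to0$.
By (\ref{decay}), each off-diagonal entry is $O(N^2)$, and its modulus has mean
$o(N^2)$ because $NW\to\infty$. Only the product of the diagonal entries
survives, so $T_k\to\tau^k$ uniformly for bounded $\tau$. Letting first $N$ and
then the order of the partial sum tend to infinity proves (\ref{res3}).

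\medskip
To summarise, in the single-channel GUE model the eigenvalue correlations and
both mean overlaps are values of one function, Eq.~(\ref{exact}), at differently
arranged arguments. In the bulk this function is asymptotically a determinant,
whose kernel arises from the GUE kernel through the first-order operator
$\kappa+2i\partial_a$. The argument uses rank one in (\ref{jpd}) and
(\ref{overlap}), and unitary symmetry in the determinantal form of (\ref{jpd}).
It would be interesting to find a similar simplification for several channels
or for time-reversal invariant systems.

\begin{thebibliography}{99}
\bibitem{CM} J. T. Chalker and B. Mehlig, {\it Phys. Rev. Lett.} {\bf 81}
(1998), 3367.
\bibitem{Schom} H. Schomerus, K. M. Frahm, M. Patra and C. W. J. Beenakker,
{\it Physica A} {\bf 278} (2000), 469.
\bibitem{SS} D. V. Savin and V. V. Sokolov, {\it Phys. Rev. E} {\bf 56} (1997),
R4911.
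\bibitem{FO} Y. V. Fyodorov and M. Osman, arXiv:2105.03665.
\bibitem{FSav} Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.
\bibitem{FS} Y. V. Fyodorov and H.-J. Sommers, {\it J. Math. Phys.} {\bf 38}
(1997), 1918.
\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko, {\it Phys. Rev. Lett.}
{\bf 83} (1999), 65.
\bibitem{FM} Y. V. Fyodorov and B. Mehlig, {\it Phys. Rev. E} {\bf 66} (2002),
045202(R). Equation numbers and the remark on $\Omega$ refer to
arXiv:cond-mat/0207166.
\bibitem{FSrev} Y. V. Fyodorov and H.-J. Sommers, {\it J. Phys. A} {\bf 36}
(2003), 3303.
\bibitem{FKP} Y. V. Fyodorov, B. A. Khoruzhenko and M. Poplavskyi,
arXiv:2211.00180.
\bibitem{Dub} G. Dubach, arXiv:2111.12517.
\bibitem{StS} H.-J. St\"ockmann and P. \v{S}eba, {\it J. Phys. A} {\bf 31}
(1998), 3439.
\bibitem{Koz} R. Kozhan, arXiv:1510.04456. The bijection used in the first step
is the classical Hermite--Biehler theorem; see R. Kozhan and M. Tyaglov,
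arXiv:2302.07018.
\bibitem{Mehta} M. L. Mehta, {\em Random Matrices}, 3rd ed. (Elsevier,
Amsterdam, 2004).
\bibitem{ATTZ} G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski,
{\it Random Matrices: Theory Appl.} {\bf 9} (2020), 2050015.
\bibitem{F} Y. V. Fyodorov, in {\em Disordered and Complex Systems}, AIP
Conference Proceedings {\bf 553} (2001), p. 191.
\bibitem{Forr} P. J. Forrester, arXiv:2201.00324, Sec. 4.
\bibitem{Szego} G. Szeg\H{o}, {\em Orthogonal Polynomials}, 4th ed. (AMS,
Providence, 1975), Theorem 8.22.9; P. Deift, {\em Orthogonal Polynomials and
Random Matrices: A Riemann--Hilbert Approach} (AMS, Providence, 2000), Ch. 8.
\end{thebibliography}
\end{document}
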